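# Facets from any number of rows: how many continuous variables are needed

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andersen, Louveaux, Weismantel and Wolsey proved that every facet obtained from two rows of a simplex tableau with continuous nonbasic variables can be derived from at most four of these variables. We determine the corresponding number for every $m\ge3$. Each nontrivial facet of the $m$-row set is the unique strongest lifting of a facet with at most $(m-1)2^{m+1}$ nonbasic variables, and this number cannot be lowered.

More generally, consider a rational mixed integer set with $p\ge2$ integer variables and nonnegative continuous variables, given by $m\ge2$ independent equations that define its affine hull. Every nontrivial facet can be derived by lifting from at most $(m-1)2^{p+1}+p-m$ continuous variables. For $m\ge3$ this is exact when $p\le m$. When $p>m\ge3$ it is within a factor of two, if polyhedral side constraints on the integer variables are allowed. For two rows the bound improves to $2^p-p+2$.

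## 1 Introduction

This paper asks how many continuous variables are needed to derive a facet of a mixed integer set. We work with the set

$$P_I:=\Big\{(x,s)\in Z\times\mathbb R^n_+ : Ax=f+\sum_{j\in N}s_jr^j\Big\},\tag{1}$$

where $N=\{1,\dots,n\}$, $A\in\mathbb Q^{m\times p}$, $f\in\mathbb Q^m$, the *rays* $r^j\in\mathbb Q^m$ are nonzero, and $Z$ is the set of integer points of a rational polyhedron in $\mathbb R^p$. The choice $Z=\mathbb Z^p_+$ gives a mixed integer linear program in equation form. The set $\operatorname{conv}(P_I)$ is a polyhedron [13]. We assume throughout:

**(A)** $m\ge2$, $p\ge2$, and the $m$ equations in (1) are linearly independent and define the affine hull of $P_I$.

For $S\subseteq N$, let $P_I(S)\subseteq\mathbb R^p\times\mathbb R^S$ be obtained by fixing $s_j=0$ for $j\notin S$.

The main special case comes from $m$ rows of a simplex tableau with integer basic variables $x_B$, continuous nonbasic variables $s$, and $q$ integer nonbasic variables $x'$:

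$$x_B=f+\sum_{j\in N}s_jr^j+R'x',\qquad x_B\in\mathbb Z^m,\quad s\in\mathbb R^n_+,\quad x'\in\mathbb Z^q_+.\tag{2}$$

Here $p=m+q$. By rationality, any one nonbasic variable can be increased by a suitable positive integer without losing feasibility. Hence every nonempty set $P_I(S)$ has dimension $p+|S|-m$, and (A) holds whenever $m\ge2$ and $P_I\ne\emptyset$.

We write a valid inequality as $\alpha^Ts\ge g(x)$ with $g$ affine. A facet is *nontrivial* if it is not defined by any inequality $s_j\ge0$. When all $\alpha_j$ are positive, put

$$L_\alpha:=\operatorname{conv}\big(\{f\}\cup\{f+r^j/\alpha_j: j\in N\}\big).$$

Andersen, Louveaux, Weismantel and Wolsey [2] studied (2) with $m=2$ and $q=0$. Their main theorem says that, for a facet, at most four of the points $f+r^j/\alpha_j$ are needed to span $L_\alpha$. The facet therefore comes from a facet of $\operatorname{conv}(P_I(S))$ with $|S|\le4$. With three rows, the statement about vertices fails.

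**Example 1:** Take (2) with $m=3$, $q=0$ and $f=(\frac12,0,0)$. Let $\Pi$ be a rational polygon that contains $(0,0)$, $(1,0)$ and $(0,1)$ in its interior. Use the rays $(\pm\frac12,u)$, where $u$ runs over the vertices of $\Pi$.

The split cut $\sum_js_j\ge1$ defines a facet. Indeed, suppose $\delta^Ts=\beta$ at all its tight points. On each of the two groups of rays, $\delta_j$ is then a linear function of $r^j$. This function equals $\beta$ at three linearly independent vectors with the same first coordinate, so $\delta_j=\beta$ for all $j$. However, $L_\alpha=[0,1]\times\Pi$ can have arbitrarily many vertices. ■

What does extend is the derivation of a facet from a small subproblem.

**Definition 1** *Let $\alpha^Ts\ge g(x)$ define a facet of $\operatorname{conv}(P_I)$. The facet is* derivable from $S\subseteq N$ *if*

*(D1) the tight points of $P_I(S)$ form a nonempty set of affine dimension $p+|S|-m-1$, and*

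*(D2) for every $j\notin S$, some tight point of $P_I(S\cup\{j\})$ has $s_j>0$.*

For the tableau set (2), condition (D1) says exactly that the restricted inequality $\sum_{j\in S}\alpha_js_j\ge g(x)$ defines a facet of $\operatorname{conv}(P_I(S))$. For the general set (1), a restriction that holds with equality on all of $P_I(S)$ is also admitted. Condition (D2) gives

$$\alpha_j=\max\Big\{\frac{g(x)-\sum_{k\in S}\alpha_ks_k}{s_j}:(x,s)\in P_I(S\cup\{j\}),\ s_j>0\Big\}\qquad(j\notin S).$$

Each missing coefficient is thus found by lifting that variable alone. In particular, the facet is the unique strongest valid extension of its restriction, and every lifting order produces it.

**Example 1 (revisited):** Suppose three vertices of $\Pi$ span a triangle with the three given integer points in its interior. Then the cut is derivable from the six corresponding variables, although every other ray also gives a vertex of $L_\alpha$. ■

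Put

$$c(m,p):=(m-1)2^{p+1}+p-m.$$

Under (A), we prove the following.

- Every nontrivial facet is derivable from at most $c(m,p)$ continuous variables (Theorem 1).
- For $m\ge3$ and $p\le m$, there is a facet with exactly $c(m,p)$ continuous variables, none of whose proper restrictions defines a facet. For $p>m\ge3$ and suitable $Z$, more than $c(m,p)/2$ variables can be needed (Theorem 2).
- For $m=2$, at most $2^p-p+2$ variables are needed. If $\alpha>0$, this also bounds the number of vertices of $L_\alpha$ other than $f$ (Theorem 3).

For $m\ge3$ tableau rows with $q=0$, the exact number is therefore $(m-1)2^{m+1}$. The four variables of [2] become $32$ for three rows and $96$ for four. For two integer variables and $m\ge3$ equations, the exact number is $7m-6$. We do not determine the exact number when $p>m$.

The two-row facets with $q=0$ were characterized completely by Cornuéjols and Margot [8]. Andersen, Louveaux and Weismantel [1] added one upper bound on a nonbasic variable and found facets that involve up to six variables. Dey and Wolsey [11] lifted integer nonbasic variables into two-row cuts. Dash, Dey and Günlük [9] showed that all facets of sets with two integer variables are crooked cross cuts.

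For arbitrary $m$ and $q=0$, the nontrivial facets of (2) are intersection cuts [3] from maximal lattice-free polyhedra, which have at most $2^m$ facets [4, 7]. That result limits the number of inequalities of the convex body, but not the number of rays from which the cut is derived. We know of no published bound on the latter for $m\ge3$.

The work closest to ours in method is that of Basu, Hildebrand and Köppe [5]. They introduced the *tilting space* for general $m$ and used it to analyze the facets for $m=2$, leaving more rows to future work. System (4)–(5) below is a variant of their construction. We also use the parity argument associated with the theorem of Doignon, Bell and Scarf [12, 6, 14].

Section 2 describes the tight points of a facet. Section 3 proves the upper bound, and Section 4 constructs facets that attain it. Section 5 returns to two rows.

## 2 Basic structure of a facet of $\operatorname{conv}(P_I)$

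In this section and the next, $\alpha^Ts\ge g(x)$ defines a nontrivial facet. Let $F$ be the set of its tight points in $P_I$, and let $F(S)$ be the set of its tight points in $P_I(S)$. The matrix with columns $r^j$ is denoted by $R$, and $e_j$ is a unit vector.

For a nonempty set $X\subseteq\mathbb R^p\times\mathbb R^S$, define its space of equations

$$E(X):=\{(h,\delta): h \text{ affine on }\mathbb R^p,\ \delta\in\mathbb R^S,\ \delta^Ts=h(x)\text{ for all }(x,s)\in X\}.$$

Then

$$\dim E(X)=p+|S|-\dim X.\tag{3}$$

By (A), $E(P_I)$ is the $m$-dimensional space of *row combinations* $(\ell^T(Ax-f),R^T\ell)$, $\ell\in\mathbb R^m$. Together with $(g,\alpha)$ these span $E(F)$, which has dimension $m+1$. Condition (D1) means that $F(S)\neq\emptyset$ and $\dim E(F(S))=m+1$.

For $y\in Z$, the set $F_y:=\{s:(y,s)\in F\}$ is convex. We first limit the number of these sets that matter.

**Lemma 1** *There is a set $Y\subseteq Z$ with $|Y|\le2^p$ such that $F_y\neq\emptyset$ for $y\in Y$, and the points of $F$ with $x\in Y$ span the affine hull of $F$.*

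**Proof:** Finite sets with the last two properties exist. Choose one that minimizes the nonnegative integer $\sum_{y\in Y}\|y\|^2$.

Suppose that distinct $y,z\in Y$ are congruent modulo 2, with $\|y\|\ge\|z\|$. Then $w=(y+z)/2$ belongs to $Z$, and $\|w\|<\|y\|$. Fix $s'\in F_z$. For each $s\in F_y$ we have $(s+s')/2\in F_w$, and

$$(y,s)=2\big(w,(s+s')/2\big)-(z,s').$$

Thus $y$ can be replaced by $w$, contradicting minimality. The points of $Y$ therefore have distinct parities. ■

**Notation 1** *Fix such a set $Y$. For $y\in Y$:*

*(i) $v_y:=Ay-f$;*

*(ii) $N_y$ is the union of the supports of the vectors in $F_y$, and $s^y\in F_y$ is a vector with support $N_y$;*

*(iii) $K_y$ and $U_y$ are the cone and the linear space generated by $\{r^j:j\in N_y\}$.*

The vector $s^y$ exists by convexity, so $v_y$ lies in the relative interior of $K_y$. Since the facet is nontrivial, Lemma 1 gives $N=\bigcup_{y\in Y}N_y$.

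**Lemma 2** *Let $y,z\in Y$.*

*(i) If $\omega$ is supported on $N_y$ and $R\omega=0$, then $\alpha^T\omega=0$. Hence $F_y$ consists of all $s\ge0$ supported on $N_y$ with $Rs=v_y$.*

*(ii) If $j\in N_y$ and $r^j=R\omega$, where $\omega\ge0$ is supported on $N_z$, then $\alpha_j=\alpha^T\omega$ and $\omega$ is supported on $N_y$.*

**Proof:** (i) For small $\varepsilon>0$, both points $(y,s^y\pm\varepsilon\omega)$ are in $P_I$. Since $(y,s^y)$ is tight, validity gives $\alpha^T\omega=0$.

(ii) For small $\varepsilon>0$, the points $(y,s^y+\varepsilon(\omega-e_j))$ and $(z,s^z-\varepsilon(\omega-e_j))$ are in $P_I$. Validity gives $\alpha^T(\omega-e_j)=0$. The first point is therefore tight, and the support of its $s$-part contains that of $\omega$. ■

We now describe $E(F)$ by a system with few unknowns. These are an affine function $h$ and, for each $y\in Y$, a linear functional $\delta_y$ on $U_y$:

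$$\delta_y(v_y)=h(y)\qquad(y\in Y),\tag{4}$$

$$\delta_y(r^j)=\delta_z(r^j)\qquad(y\ne z\text{ in }Y,\ j\in N_y\cap N_z).\tag{5}$$

We call an equation (5) a *link on $j$*. Let $W$ be the solution space of (4)–(5). We say that $S\subseteq N$ *carries* $y$ if the rays indexed by $S\cap N_y$ span $U_y$ and their cone contains $v_y$ in its relative interior. Every superset of such a set also carries $y$.

**Lemma 3**

*(i) The rule $\delta_j=\delta_y(r^j)$ for $j\in N_y$ identifies $W$ with $E(F)$.*

*(ii) Suppose that $S$ carries every $y\in Y$, and that (4) and the links on elements of $S$ imply all links. Then the facet is derivable from $S$. Moreover, the points of $F(S)$ with $x\in Y$ span the affine hull of $F(S)$.*

**Proof:** Let $S$ carry $y$. By Lemma 2(i), the vectors of $F_y$ supported on $S$ are the nonnegative solutions of $Rs=v_y$ in $\mathbb R^{S\cap N_y}$. One of them is strictly positive. Their affine hull is therefore the set of all solutions in $\mathbb R^{S\cap N_y}$.

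It follows that $\delta^Ts=h(y)$ holds for all these vectors if and only if some linear functional $\delta_y$ on $U_y$ satisfies $\delta_y(v_y)=h(y)$ and $\delta_y(r^j)=\delta_j$ for $j\in S\cap N_y$. This functional is unique. Taking $S=N$ and using Lemma 1 proves (i).

For (ii), let $X$ be the set of points of $F(S)$ with $x\in Y$. Deleting the coefficients outside $S$ maps $E(F)$ into $E(F(S))\subseteq E(X)$. This map is injective, because the remaining coefficients determine every $\delta_y$.

Conversely, an element of $E(X)$ yields functionals that satisfy (4) and the links on $S$. By hypothesis they satisfy all links, so the element is the restriction of one in $E(F)$. Thus $E(X)=E(F(S))$ has dimension $m+1$. This proves (D1) and the last assertion.

Finally let $j\notin S$, say $j\in N_y$. For small $\varepsilon>0$, the vector $v_y-\varepsilon r^j$ is in the cone of the rays indexed by $S\cap N_y$. The resulting representation of $v_y$ is tight by Lemma 2(i). This proves (D2). ■

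The cones $K_y$ may contain lines, and we isolate these next. Let $N_*$ be the union of the supports of all $\omega\ge0$ with $R\omega=0$ and $\alpha^T\omega=0$. Let $U_*$ be the span of the corresponding rays, and let $d_*:=\dim U_*$.

We use Steinitz's theorem (see [10]): if finitely many vectors generate a $d$-dimensional linear space as a cone, then at most $2d$ of them already do.

**Lemma 4**

*(i) $N_*\subseteq N_y$ for every $y\in Y$.*

*(ii) There is a set $S_*\subseteq N_*$ with $|S_*|\le2d_*$ whose rays generate $U_*$ as a cone.*

*(iii) If $\omega\ge0$ is supported on $N_y\setminus N_*$ and $R\omega\in U_*$, then $\omega=0$. Hence the image of $K_y$ in $\mathbb R^m/U_*$ is pointed, and $v_y\in U_*$ only if $N_y=N_*$.*

**Proof:** (i) Adding a vector $\omega$ from the definition of $N_*$ to $s^y$ gives an element of $F_y$.

(ii) A sum of such vectors has support $N_*$. The rays of $N_*$ thus have a linear dependence with positive coefficients, and their cone is $U_*$. Apply Steinitz's theorem.

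(iii) Choose $\omega'\ge0$ supported on $S_*$ with $R(\omega+\omega')=0$. Lemma 2(i) gives $\alpha^T(\omega+\omega')=0$. Hence $\omega+\omega'$ is supported on $N_*$, and $\omega=0$. ■

## 3 A bound on the number of variables

The main result of this section is the following.

**Theorem 1** *Under (A), every nontrivial facet of $\operatorname{conv}(P_I)$ is derivable from a set $S\subseteq N$ with*

$$|S|\le(m-1)2^{p+1}+p-m.$$

We first choose variables that supply enough links, and then add variables that carry the points of $Y$. Put

$$m':=m-d_*,\qquad d_y:=\dim U_y-\dim(U_*+\mathbb Rv_y).$$

By Lemma 4(iii), either $U_y=U_*$ and $d_y=0$, or $d_y=\dim U_y-d_*-1\le m'-1$. Let $\chi_y:=1$ if $d_y=0$, and $\chi_y:=0$ otherwise.

Let $V$ be the space of solutions of (4) in which all $\delta_y$ agree on $U_*$. Equivalently, $V$ is defined by (4) and the links on $S_*$. Once $h$ and the common restriction to $U_*$ are fixed, at most $d_y$ parameters remain for $\delta_y$. Hence

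$$\dim V\le p+1+d_*+\sum_{y\in Y}d_y.$$

The subspace $W\subseteq V$ has dimension $m+1$. We can therefore select $\dim V-m-1$ links that define $W$ within $V$. Let $T$ be the set of variables on which these links lie. Then $T\cap N_*=\emptyset$, since links on $N_*$ hold throughout $V$, and

$$|T|\le\sum_{y\in Y}d_y+p-m'.\tag{6}$$

Let $k_y$ be the codimension in $U_y$ of

$$U_*+\mathbb Rv_y+\operatorname{span}\{r^j:j\in T\cap N_y\}.\tag{7}$$

Note that $k_y\le d_y$.

**Lemma 5** *For each $y\in Y$ there is a set $S_y\subseteq N_y$ with $|S_y|\le d_y+k_y+\chi_y$ such that $S_*\cup T\cup S_y$ carries $y$. If $N_y=N_*$, we may take $S_y=\emptyset$.*

**Proof:** If $N_y=N_*$, then $S_*$ carries $y$. Assume $N_y\ne N_*$.

Add $k_y$ elements of $N_y\setminus N_*$ to $T\cap N_y$, so that the rays of the resulting set $T_y$ span $U_y$ together with $U_*$ and $v_y$. If $T_y$ is empty, then $d_y=0$. In that case put one element of $N_y\setminus N_*$ into $T_y$.

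Use bars for images in $\mathbb R^m/U_*$, and let $w=\sum_{j\in T_y}r^j$. By Lemma 4(iii), the cone $\bar K_y$ is pointed and $\bar w$ is a nonzero element of it. The cone has dimension $d_y+1$ and contains $\bar v_y$ in its relative interior. There is therefore a largest $t$ with $\bar v_y-t\bar w\in\bar K_y$, and $t>0$.

The point $\bar v_y-t\bar w$ lies in a proper face of $\bar K_y$. By Carathéodory's theorem, it is a positive combination of the vectors $\bar r^j$, $j\in C_y$, for some $C_y\subseteq N_y$ with $|C_y|\le d_y$. Thus $\bar v_y$ is a positive combination of the vectors indexed by $T_y\cup C_y$.

Every element of $U_*$ is a combination of the rays of $S_*$ with all coefficients positive. Hence $v_y$ is a positive combination of the rays of $S_*\cup T_y\cup C_y$. Their span contains $U_*$, $v_y$ and the rays of $T_y$, so it equals $U_y$. Take $S_y=(T_y\setminus T)\cup C_y$. ■

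The next lemma shows that the extra terms $k_y$ and $\chi_y$ are paid for by cones of low dimension.

**Lemma 6** *Suppose $m'\ge2$. For distinct $y,z\in Y$,*

$$k_y+\chi_z\le2(m'-1-d_z).$$

**Proof:** Put $t=m'-1-d_z\ge0$. If $d_z=0$, then $t=m'-1\ge1$ and $k_y\le d_y\le t$, which gives the claim.

Assume $d_z>0$. Then $\chi_z=0$ and $\dim U_z=m-t$. Every linear functional on $U_z$ occurs as $\delta_z$ in a row combination. The subspace $W_z$ of $W$ defined by $\delta_z=0$ therefore has dimension $(m+1)-(m-t)=t+1$.

Take a functional $\delta_y$ that vanishes on (7), and set $h=0$ and $\delta_u=0$ for $u\ne y$. The result lies in $V$ and satisfies the selected links, so it lies in $W_z$. These elements form a space of dimension $k_y$. Hence $k_y\le t+1$, which suffices if $t\ge1$.

It remains to show that $k_y=0$ when $t=0$, that is, when $U_z=\mathbb R^m$. By Lemma 2(i), we may subtract a row combination from $(g,\alpha)$ so that $\alpha$ vanishes on $N_z$. This changes neither validity nor $F$. Now $(g,\alpha)$ spans $W_z$. If $k_y>0$, then $W_z$ contains a nonzero element with $h=0$, so $g=0$.

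Since $v_z$ is interior to $K_z$, we have $v_z-\varepsilon r^j\in K_z$ for every $j$ and small $\varepsilon>0$. Validity at the resulting point gives $\varepsilon\alpha_j\ge0$. The facet is thus defined by $\alpha^Ts\ge0$ with $\alpha\ge0$ and $\alpha\ne0$. Some $s_j$ then vanishes on $F$, contradicting nontriviality. ■

**Proof of Theorem 1:** Let $S=S_*\cup T\cup\bigcup_{y\in Y}S_y$. By Lemmas 5 and 3(ii), the facet is derivable from $S$. By (6),

$$|S|\le2d_*+p-m'+\Sigma,\qquad\text{where }\ \Sigma:=\sum_{y\in Y}(2d_y+k_y+\chi_y).$$

First suppose $m'\ge2$. If $|Y|\ge2$, order $Y$ cyclically and sum Lemma 6 over consecutive pairs. This gives $\Sigma\le2(m'-1)|Y|$. If $|Y|=1$, then $\Sigma\le3(m'-1)$. In both cases $\Sigma\le(m'-1)2^{p+1}$. Hence

$$|S|\le2d_*+c(m',p)\le c(m,p),$$

because $c(m,p)-c(m',p)=d_*(2^{p+1}-1)$.

Now suppose $m'\le1$, so that all $d_y$ and $k_y$ vanish. If $m'=1$, then $|S|\le2m+p-3+2^p$. If $m'=0$, all $S_y$ are empty and $|S|\le2m+p$, which is smaller. Finally, $2m+p-3+2^p\le c(m,p)$ is equivalent to $3(m-1)\le(2m-3)2^p$, and this holds for $m,p\ge2$. ■

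## 4 A construction of facets that attain the bound

**Theorem 2** *Let $m\ge3$.*

*(i) If $2\le p\le m$, there is a set (1) satisfying (A), with $Z=\mathbb Z^p$ and $n=c(m,p)$, that has a nontrivial facet with $\alpha>0$ and the following property. For every proper subset $S\subset N$, the facet is not derivable from $S$, and its restriction does not define a facet of $\operatorname{conv}(P_I(S))$. For $p=m$, the set has the form (2) with $q=0$.*

*(ii) If $p>m$, there is a set (1) satisfying (A), with $n=(m-1)2^p+p-m>c(m,p)/2$, that has a nontrivial facet not derivable from any proper subset of $N$.*

In this section we choose the integer points first and the rays afterwards. The data, all rational, are:

- $Z$, $A$, $f$ and an affine function $g$;
- a finite set $Y\subseteq Z$ that affinely spans $\mathbb R^p$, and a graph $G$ on $Y$;
- vectors $a_y\in\mathbb Q^m$ for $y\in Y$, and $w_e\in\mathbb Q^m$ for the edges $e$ of $G$.

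Put $v_y=Ay-f$ and $\psi(r)=\max_{y\in Y}a_y^Tr$. Let $I(r)$ be the set of $y$ that attain this maximum. We require three conditions.

**(C1)** $\psi(Ax-f)\ge g(x)$ for $x\in Z$, with equality exactly for $x\in Y$. Moreover, $I(v_y)=\{y\}$ for $y\in Y$.

**(C2)** $I(w_e)=\{y,z\}$ for every edge $e=yz$. For each $y\in Y$, some linear functional $\kappa_y$ vanishes at $v_y$ and is positive at $w_e$ for all edges $e$ at $y$.

**(C3)** Suppose that $h$ is affine, that $\delta_y\in\mathbb R^m$ satisfies $\delta_y^Tv_y=h(y)$ for $y\in Y$, and that $\delta_y-\delta_z\in\mathbb R(a_y-a_z)$ for every edge $yz$. Then there are $\lambda\in\mathbb R$ and $\ell\in\mathbb R^m$ with $\delta_y=\lambda a_y+\ell$ for all $y$.

Since $|Y|\ge3$, (C1) implies that the $a_y$ are distinct and the $v_y$ are nonzero. In (C3) we necessarily have $h(x)=\lambda g(x)+\ell^T(Ax-f)$. These *trivial solutions* form a space of dimension $m+1$.

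**Lemma 7** *Let $m\ge3$ and $p\ge2$, and assume (C1)–(C3). There are $n=2(m-1)|Y|+p-m$ rational rays, each as close as desired to one of the vectors $v_y$ or $w_e$, with the following properties.*

*(i) (A) holds, and $\sum_j\psi(r^j)s_j\ge g(x)$ defines a nontrivial facet that is not derivable from any proper subset of $N$.*

*(ii) Suppose $G$ is a cycle through $Y$, $S$ is a proper subset of $N$, and $F(S)\ne\emptyset$. Then $\dim E(F(S))\ge m+2$, and some $v_y$ is interior to the cone of the rays of $S$.*

**Proof:** *Shared rays.* For each edge $e=yz$, choose $m-1$ linearly independent rational vectors $r$ orthogonal to $a_y-a_z$. Take them so close to $w_e$ that $I(r)=\{y,z\}$, $\kappa_y(r)>0$ and $\kappa_z(r)>0$. Together, their equations $\delta_y^Tr=\delta_z^Tr$ say that $\delta_y-\delta_z\in\mathbb R(a_y-a_z)$.

The equations $\delta_y^Tv_y=h(y)$ alone define a space of dimension $p+1+(m-1)|Y|$. By (C3), we can keep exactly $(m-1)|Y|+p-m$ of the chosen vectors so that their equations leave only the trivial solutions. Call each kept vector a *shared ray* of the two ends of its edge.

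Every $y$ has a shared ray. Otherwise we could take $\delta_y\neq0$ orthogonal to $v_y$, with $h=0$ and all other $\delta_u=0$. This solution is not trivial, since $\lambda a_u+\ell=0$ for two different $u$ forces $\lambda=0$ and $\ell=0$.

*Private rays.* Fix $y$. As coordinates on $\mathbb R^m/\mathbb Rv_y$, take $m-1$ independent rational functionals close to $-\kappa_y$. Let $q^1,\dots,q^{m-1}\in\mathbb Q^m$ represent the dual basis. Each shared ray $r$ of $y$ then has the form

$$r=\mu(r)v_y-\sum_i\gamma_i(r)q^i,\qquad\text{with all }\gamma_i(r)>0.$$

The *private rays* of $y$ are the $m-1$ vectors $v_y+\eta q^i$. They satisfy

$$r+\sum_i\frac{\gamma_i(r)}{\eta}(v_y+\eta q^i)=\Big(\mu(r)+\frac1\eta\sum_i\gamma_i(r)\Big)v_y.\tag{8}$$

Choose a rational $\eta>0$ so small that $I(v_y+\eta q^i)=\{y\}$ for all $i$, and that the factor on the right of (8) is positive for all shared rays $r$ of $y$. The total number of rays is as stated.

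*Tight points.* Put $\alpha_j=\psi(r^j)$. On $P_I$ we have $\alpha^Ts\ge\psi(Rs)\ge g(x)$. Equality holds throughout exactly when $x=y\in Y$ and $s$ uses only shared and private rays of $y$.

Consider such a point. Reducing $Rs=v_y$ modulo $v_y$ shows that the $i$th private ray has weight $\frac1\eta\sum_r\gamma_i(r)s_r$, where $s_r$ is the weight of the shared ray $r$. As $s\neq0$, the point uses at least one shared ray of $y$ and *all* private rays of $y$.

For $S\subseteq N$, let $Y(S)$ be the set of $y$ for which $S$ contains all private rays and at least one shared ray of $y$. If $y\in Y(S)$, then (8) shows that the rays of $y$ in $S$ span $\mathbb R^m$ and that $v_y$ is a positive combination of all of them. Thus $F(S)$ has points exactly over $Y(S)$.

Assume $Y(S)\neq\emptyset$. Let $W(S)$ be the space of all $(h,(\delta_y)_{y\in Y(S)})$ that satisfy $\delta_y^Tv_y=h(y)$ for $y\in Y(S)$, together with the equations of the shared rays in $S$ that have both ends in $Y(S)$. Let $S'$ be the set of rays in $S$ that belong to no point of $Y(S)$. As in the proof of Lemma 3,

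$$\dim E(F(S))=\dim W(S)+|S'|.\tag{9}$$

For $S=N$, this gives $\dim E(F)=m+1$, and every variable is positive at some tight point. The space $E(P_I)\subseteq E(F)$ contains the row combinations, which have dimension $m$. It does not contain $(g,\alpha)$: since $v_y$ is interior to the cone of the rays of $y$, it also has a representation that uses a private ray of some $z\ne y$, and this representation is not tight. Hence (A) holds and the inequality defines a nontrivial facet.

*Proper subsets.* Let $S\ne N$. If $Y(S)=\emptyset$, then (D1) fails. If $Y(S)=Y$, then $S$ omits a shared ray. The kept equations are independent, so $\dim W(S)\ge m+2$ and (D1) fails.

In the remaining case, choose $y\in Y\setminus Y(S)$. We have $\dim W(S)\ge m+1$: the trivial solutions show this if $|Y(S)|\ge2$, and $\dim W(S)=p+m$ if $|Y(S)|=1$. If $S$ contains a private ray of $y$, then $S'\ne\emptyset$, and (D1) fails by (9). If $S$ contains none, then (D2) fails, because the $m-1\ge2$ private rays of $y$ occur only together in tight points. This proves (i).

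For (ii), only the dimension bound for $\emptyset\neq Y(S)\ne Y$ remains to be shown. In a cycle, such a set induces at most $|Y(S)|-1$ edges. Therefore

$$\dim W(S)\ge p+1+(m-1)|Y(S)|-(m-1)(|Y(S)|-1)=p+m\ge m+2.\qquad■$$

We obtain suitable data by tilting the facets of a cross-polytope along a Hamiltonian cycle of the cube.

**Lemma 8** *Let $m\ge3$ and $2\le p\le m$. Put $Z=\mathbb Z^p$, $Y=\{0,1\}^p$, $g\equiv p/2$, and*

$$Ax-f=(x-\tfrac12\mathbf 1,\,0)\in\mathbb R^p\times\mathbb R^{m-p}.$$

*Let $G$ be a Hamiltonian cycle of the $p$-cube. Then there are vectors $a_y$ and $w_e$ that satisfy (C1)–(C3), with $\psi(w_e)>0$ for all $e$.*

**Proof:** Orient $G$, and let $i(e)$ be the coordinate that changes along the edge $e$. If $e$ enters $y$ and $e'$ leaves $y$, then $i(e)\ne i(e')$. Define

$$\sigma^y=2y-\mathbf 1,\qquad\theta^y=e_{i(e)}-e_{i(e')},\qquad a_y=\big(\sigma^y\circ(\mathbf 1+\varepsilon\theta^y),\,0\big).$$

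Here $\circ$ is the coordinatewise product, and $\varepsilon\in(0,1)$ is a sufficiently small rational. Note that $v_y=(\sigma^y/2,0)$ and that the coordinates of $\theta^y$ sum to zero.

*(C1).* For $x\in\mathbb Z^p$, let $y$ be the nearest point of $Y$. Then

$$a_y^T(Ax-f)=\sum_i(1+\varepsilon\theta^y_i)\,|x_i-\tfrac12|\ge p/2,$$

with equality exactly when $x=y$. For $z\ne y$, the number $a_z^Tv_y$ is obtained from $\sum_i\frac12(1+\varepsilon\theta^z_i)=p/2$ by changing the sign of at least one term. Hence $I(v_y)=\{y\}$, and (C1) holds.

*(C2).* For $e=yz$, put $w^0_e=(\frac12(\sigma^y+\sigma^z),\mathbf 1)$. If $\varepsilon$ is set to zero, then $I(w_e^0)=\{y,z\}$ and $\psi(w^0_e)=p-1>0$.

Let $e,e'$ be the two edges at $y$, and suppose $2\beta_0v_y+\beta_1w^0_e+\beta_2w^0_{e'}=0$. Coordinates $i(e)$ and $i(e')$ give $\beta_1=\beta_2=-\beta_0$. Since $m\ge3$, there is a further coordinate. It gives either $\beta_0+\beta_1+\beta_2=0$ or $\beta_1+\beta_2=0$. So the three vectors are linearly independent, and we can choose $\kappa_y$ with values $0,1,1$ on them.

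Let $w_e$ be the orthogonal projection of $w^0_e$ onto $(a_y-a_z)^\perp$. Since $w_e\to w^0_e$ as $\varepsilon\to0$, condition (C2) and $\psi(w_e)>0$ hold for small $\varepsilon$.

*(C3).* Consider a solution $(h,(\delta_y))$. The last $m-p$ coordinates of $\delta_y$ do not depend on $y$. After subtracting a trivial solution, we may assume that they vanish and that $h=0$. Write $\delta_y=(\sigma^y\circ u^y,0)$. Then

$$\mathbf 1^Tu^y=0\qquad(y\in Y).\tag{10}$$

For an edge $e$ from $y$ to $z$, write $\delta_z-\delta_y=\lambda_e(a_z-a_y)$, and let $i=i(e)$. Comparing coordinates gives

$$u^z-u^y=\varepsilon\lambda_e(\theta^z-\theta^y),\qquad u^y_i+u^z_i=\lambda_e\big(2+\varepsilon(\theta^y_i+\theta^z_i)\big).\tag{11}$$

The first equation is immediate in every coordinate other than $i$. It holds in coordinate $i$ as well, because both sides have coordinate sum zero. Summing it around the cycle and dividing by $\varepsilon$ gives

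$$\sum_{e=(y,z)}\lambda_e(\theta^z-\theta^y)=0.\tag{12}$$

Regard (10)–(12) as a homogeneous system in $(u^y)$ and $(\lambda_e)$, and set $\varepsilon=0$ in it. Then (11) says that all $u^y$ equal one vector $u$ and that $\lambda_e=u_{i(e)}$. Equation (12) becomes

$$\sum_{y\in Y}(u^T\theta^y)\,\theta^y=0.$$

Multiplying by $u^T$ shows that $u^T\theta^y=0$ for all $y$. Thus $u_{i(e)}$ is constant along the cycle. Every coordinate changes on some edge, so all coordinates of $u$ are equal, and (10) gives $u=0$.

The system therefore has full column rank at $\varepsilon=0$, and hence for all small $\varepsilon$. This proves (C3). ■

For $p>m$ we use binary expansions. Write $x=(b,\xi)\in\mathbb Z^{p-1}\times\mathbb Z$, and put $M=2^{p-1}$ and $t(b)=\sum_i2^{i-1}b_i$. For $\varphi:\{0,\dots,M-1\}\to\mathbb Z$, let

$$Z_\varphi:=\{(b,\xi):b\in\{0,1\}^{p-1},\ \xi\in\mathbb Z,\ \xi\le\varphi(t(b))\}.\tag{13}$$

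Each $b$ is a vertex of the cube. Hence $Z_\varphi$ is the set of integer points of the rational polyhedron $\operatorname{conv}(Z_\varphi)$.

**Proof of Theorem 2:** (i) Apply Lemma 7 to the data of Lemma 8. This gives $c(m,p)$ rays and a facet that is not derivable from any proper subset. Since $\psi$ is positive at all $v_y$ and $w_e$, we can choose the rays so that $\alpha>0$.

Let $S$ be a proper subset. If $F(S)=\emptyset$, the restricted inequality defines no facet. Otherwise Lemma 7(ii) and (3) give $\dim F(S)\le p+|S|-m-2$, and some $v_y$ is interior to the cone of the rays of $S$.

The integer point $x=y+k\sigma^y$ satisfies $Ax-f=(2k+1)v_y$. For a large integer $k$, the points $x,x+e_1,\dots,x+e_p$ are therefore all mapped into the interior of this cone. Hence $\dim P_I(S)=p+|S|-m$, and $F(S)$ does not span a facet.

(ii) Take $Z=Z_\varphi$ with $\varphi(t)=t^2$, and put

$$g(b,\xi)=\xi,\qquad A(b,\xi)-f=(t(b),1,0,\dots,0).$$

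Let $Y$ consist of the points $(b,t(b)^2)$, which we label by $t=0,\dots,M-1$. They affinely span $\mathbb R^p$, because $t(b)^2$ is not affine on the cube. Put $a_t=(2t,-t^2,t^3,0,\dots,0)$. Then $a_\tau^Tv_t=t^2-(t-\tau)^2$, which gives (C1).

Let $G$ be the union of the triangles $\{0,t,t+1\}$ for $1\le t\le M-2$. Every cubic polynomial in $\tau$ equals $a_\tau^Tw$, up to an additive constant, for some $w$ whose third coordinate is the leading coefficient. Define $w_e$ by the polynomial

- $-\tau(\tau-t)^2$ for $e=\{0,t\}$, and
- $-(\tau+1)(\tau-t)(\tau-t-1)$ for $e=\{t,t+1\}$ with $t\ge1$.

On the nonnegative integers, each polynomial is maximal exactly at the ends of its edge. Thus (C2) holds with $\kappa_y(r)=-r_3$.

For (C3) we use the classical chain-of-triangles argument for indecomposable polytopes (see [15]). Write $\delta_y-\delta_z=\lambda_{yz}(a_y-a_z)$ on each edge. The points $a_0,a_t,a_{t+1}$ are not collinear, so the three multipliers of their triangle are equal. Consecutive triangles share an edge. All multipliers therefore equal one number $\lambda$, and $\delta_y-\lambda a_y$ does not depend on $y$.

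Lemma 7 now applies with $|Y|=2^{p-1}$. ■

## 5 The case of two rows

A pointed cone in the plane is generated by linearly independent vectors. This gives a smaller bound, and it allows the remaining coefficients to be found by interpolation.

**Theorem 3** *Assume (A) with $m=2$. Every nontrivial facet of $\operatorname{conv}(P_I)$ is derivable from a set $S$ with $|S|\le2^p-p+2$, such that every pair $(r^j,\alpha_j)$ is a nonnegative combination of the pairs $(r^k,\alpha_k)$, $k\in S$. In particular, if $\alpha>0$, then $L_\alpha$ has at most $2^p-p+2$ vertices other than $f$.*

For two tableau rows with $q$ integer nonbasic variables, the bound reads $2^{q+2}-q$. The case $q=0$ is the theorem of [2].

**Proof:** We return to the notation of Section 2. Suppose that, for each $y\in Y$, the rays of $S\cap N_y$ generate $K_y$. Then $S$ carries every $y$.

For $j\in N_y$, write $r^j=R\omega$ with $\omega\ge0$ supported on $S\cap N_y$. Lemma 2(ii) gives $\alpha_j=\alpha^T\omega$. If also $j\in N_z$, it shows that $\omega$ is supported on $N_z$, so the link on $j$ follows from links on $S$. Thus Lemma 3(ii) applies. If $\alpha>0$, the same identities express $f+r^j/\alpha_j$ as a convex combination of the points $f+r^k/\alpha_k$, $k\in S$.

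It remains to find such a set $S$ of the required size.

If $d_*=2$, take $S=S_*$. If $d_*=1$, add to $S_*$ one ray from each open half-plane bounded by $U_*$ that contains a ray. A ray $r^j$ with $j\in N_y$ in such a half-plane is a positive multiple of the chosen ray $r^k$ plus a nonnegative combination of the rays of $S_*$. Lemmas 4(i) and 2(ii) then give $k\in N_y$, so the rays of $S\cap N_y$ generate $K_y$. In both cases $|S|\le4\le2^p-p+2$.

If $d_*=0$, all cones $K_y$ are pointed. For every half-line that is an extreme ray of some $K_y$, put into $S$ one index $k$ with $r^k$ on this half-line. Lemma 2(ii), applied to parallel rays, shows that $k\in N_y$ whenever $r^k$ is extreme in $K_y$. Hence the rays of $S\cap N_y$ generate $K_y$.

Conversely, let $k\in S\cap N_y$, and let $r^k$ be extreme in $K_z$, so that $k\in N_z$. If $r^k$ were not extreme in $K_y$, it would be a positive combination of two independent rays of $N_y$. By Lemma 2(ii) both would belong to $N_z$, contradicting that $r^k$ is extreme in $K_z$.

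The rays of $S\cap N_y$ are therefore linearly independent, and $F(S)$ has exactly one point over each $y\in Y$. By Lemma 3(ii), these at most $2^p$ points span an affine space of dimension $p+|S|-3$. Hence $p+|S|-3\le2^p-1$. ■

We close with an example showing that the number of vertices can indeed be of order $2^p$. Like Theorem 2(ii), it uses side constraints on the integer variables and is not of the form (2).

**Example 2:** Let $p\ge3$ and $M=2^{p-1}$, and put

$$D=\{0,\dots,M-1\}\setminus\{2^i-1:1\le i\le p-2\}.$$

Let $\varphi$ be the piecewise linear interpolation of $t^2$ on $D$. Thus $\varphi(t)=t^2$ on $D$, and $\varphi(t)=t^2+1$ at the omitted integers. Take $Z=Z_\varphi$ as in (13), $A(b,\xi)-f=(t(b),1)$, and the rays $(t,1)$ for $t\in D$. By convexity, the inequality

$$\sum_{t\in D}(t^2+1)s_t\ge\xi+1$$

is valid. For every $b$, it is tight when $\xi=\varphi(t(b))$ and $s$ consists of the interpolation weights of $t(b)$.

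Let $(h,\delta)\in E(F)$. After subtracting a multiple of $(g,\alpha)$, we may assume that $h$ does not depend on $\xi$. The interpolation $\tilde\delta$ of $\delta$ then satisfies $\tilde\delta(t(b))=h(b)$. Consequently, the increment $\tilde\delta(t+1)-\tilde\delta(t)$ depends only on the number $i\le p-2$ of trailing ones in the binary expansion of $t$.

For $i\ge1$, the point $2^i-1$ is not a breakpoint. The increment there equals the increment at the even number $2^i-2$. All increments are therefore equal, $\tilde\delta$ is affine, and $(h,\delta)$ is a row combination. Thus $\dim E(F)=3$. Decreasing $\xi$ gives points that are not tight, so (A) holds and the inequality defines a facet. It is nontrivial, since every ray is used at a tight point.

The origin and the points $(t,1)/(t^2+1)$ lie on one circle. Hence $L_\alpha$ has $|D|=2^{p-1}-p+2$ vertices other than $f$. ■
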